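\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\vec}{\mathbf}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\rF}{\vec{r}^{\mathrm{F}}}
\newcommand{\rG}{\vec{r}^{\mathrm{G}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}

\title{Near-optimal convergence of the Arnoldi method\\ for holonomic matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, in exact arithmetic, the Arnoldi method for $f(\vec{A})\vec{b}$ is near-optimal for every holonomic function $f$ that is analytic on a compact convex set $E$ containing the numerical range of $\vec{A}$. The error at iteration $k+K$ is at most half that of the best approximation from the $k$th Krylov subspace. The delay $K$ depends only on $E$ and on the differential equation for $f$, and $\vec{A}$ need not be Hermitian or normal. If $f$ has one pole in $E$, near-optimality holds in the overall sense of Chen and Meurant, provided that GMRES makes progress on the system shifted by that pole. It can fail without such progress, with two poles, and for general entire functions.
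\end{abstract}

\noindent\textbf{Key words.} Arnoldi method, matrix functions, holonomic functions, FOM, GMRES

\noindent\textbf{AMS subject classifications.} 65F60, 65F10, 30E10

\section{Introduction}

The \emph{Arnoldi method for matrix function approximation} (Arnoldi-FA) \cite{DK89,Saad92} approximates $f(\vec{A})\vec{b}$, for a complex square matrix $\vec{A}$ and a vector $\vec{b}\ne\vec{0}$, from the Krylov subspace
\[
\K_k:=\operatorname{span}\{\vec{b},\vec{A}\vec{b},\ldots,\vec{A}^{k-1}\vec{b}\}.
\]
Let $\vec{Q}_k=[\vec{q}_1,\ldots,\vec{q}_k]$ be the Arnoldi basis and $\vec{H}_k:=\vec{Q}_k^*\vec{A}\vec{Q}_k$. The iterate is $\vec{x}_k:=\|\vec{b}\|\vec{Q}_kf(\vec{H}_k)\vec{e}_1$, and it is exact when $f$ is a polynomial of degree less than $k$. We compare
\[
\err_k(f):=\|f(\vec{A})\vec{b}-\vec{x}_k\|
\qquad\text{with}\qquad
\opt_k(f):=\min_{\vec{x}\in\K_k}\|f(\vec{A})\vec{b}-\vec{x}\|.
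\]
Norms of vectors and matrices are 2-norms, and arithmetic is exact. We set $\err_k(f)=\infty$ if $f(\vec{H}_k)$ is undefined, and $\vec{x}_k=f(\vec{A})\vec{b}$ once $\K_k$ is invariant under $\vec{A}$.

Suppose that $\K_k$ is not invariant. Then $p_k(z):=\det(z\vec{I}-\vec{H}_k)$ is the unique monic polynomial of degree $k$ with $p_k(\vec{A})\vec{b}\perp\K_k$, and $p_k(\vec{A})\vec{b}=\gamma_k\vec{q}_{k+1}$ with $\gamma_k>0$. Denote by $\rF_k(z)$ and $\rG_k(z)$ the residuals of the full orthogonalization method (FOM) and of GMRES for $(z\vec{I}-\vec{A})\vec{x}=\vec{b}$, with zero initial guess. It is well known \cite{Brown,MDT} that
\begin{equation}\label{eq:fom}
\rF_k(z)=\frac{\gamma_k}{p_k(z)}\,\vec{q}_{k+1},
\qquad
\frac{1}{\|\rG_k(z)\|^2}=\sum_{j=0}^k\frac{1}{\|\rF_j(z)\|^2},
\end{equation}
where $\|\rF_j(z)\|=\infty$ if $p_j(z)=0$.

From the second identity, Chen and Meurant \cite{CM} deduced that the smallest FOM residual norm up to iteration $k$ is at most $\sqrt{k+1}\,\|\rG_k(z)\|$. This is a statement about Arnoldi-FA for a single pole. They also observed that for other functions the overall convergence of Arnoldi-FA appears to follow $\opt_k(f)$, and that they knew of no exception. The survey \cite{survey} records this as a conjecture. The guarantees of this kind that we know for other functions all assume that $\vec{A}$ is Hermitian.

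The difficulty is to bound $\opt_k(f)$ from \emph{below}. The error of Arnoldi-FA is a contour integral of FOM errors, and one has to exclude cancellations from which the best approximation profits but Arnoldi-FA does not. We do this for holonomic functions that are analytic on a compact convex set containing the numerical range $W(\vec{A})$. We then allow poles inside that set, and show by examples where the conjecture fails.

\section{Convergence bounds}

A function is \emph{holonomic}, or D-finite \cite{Stanley}, if it satisfies an equation
\begin{equation}\label{eq:ode}
a_rf^{(r)}+\cdots+a_1f'+a_0f=a_*
\end{equation}
with polynomials $a_0,\ldots,a_r,a_*$ and $a_r\not\equiv0$. Examples are $e^z$, the $\varphi$-functions of exponential integrators, $z^\alpha$, $\log z$, $\cos z$, and all algebraic, Bessel and hypergeometric functions. The class is closed under sums and products. Define
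\[
N:=\max\{\deg a_l+r-l:\ 0\le l\le r,\ a_l\not\equiv0\}-1 .
\]
If $f$ is not a polynomial then $N\ge0$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $f$ be a non-polynomial solution of \eqref{eq:ode} that is analytic in a neighborhood of a compact convex set $E$. Choose $R\ge2$ so that $E\subset\{|z|\le R\}$ and every zero of $a_r$ outside $E$ has distance at least $1/R$ from $E$. There is a positive integer $K\le R^M$, where $M$ depends only on \eqref{eq:ode}, such that for every $\vec{A}$ with $W(\vec{A})\subset E$ and every $\vec{b}$,
\begin{align}
\err_{k+N}(f)&\le K\cdot\opt_k(f)&&\text{for all }k\ge K,\label{eq:mainA}\\
\err_j(f)&\le2^{-s}\cdot\opt_k(f)&&\text{for all }k,s\ge1\text{ and }j\ge k+sK.\label{eq:mainB}
\end{align}
\end{theorem}

By \eqref{eq:mainB}, Arnoldi-FA is never more than $K$ iterations behind the best possible Krylov approximation, whatever the dimension of $\vec{A}$ and however its eigenvalues are distributed in $E$. The equations $f'=f$, $zf'=\alpha f$ and $zf'=1$ have $N=0$. So for the exponential, powers and the logarithm, \eqref{eq:mainA} is a guarantee with no delay from iteration $K$ on. For an entire holonomic function the theorem applies to every matrix, with $E$ a disk of radius $\|\vec{A}\|$. We have not tried to make $M$ small, and for an ill-conditioned problem our $K$ may far exceed the number of iterations used in practice.

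Poles inside $E$ make the convergence oscillate. The next result says that, up to condition numbers $\kappa(\cdot)$, they cost no more than the FOM peaks at these poles.

\begin{theorem}\label{thm:poles}
Let $g$, $E$, $K$ and $\vec{A}$ be as in Theorem~\ref{thm:main}, with $g$ in place of $f$. Let $f(z)=g(z)/\prod_{i=1}^m(z-z_i)$, where no $z_i$ is an eigenvalue of $\vec{A}$. If $k\ge1$, $j\ge k+m+K$, and $\K_j$ is not invariant, then
\[
\err_j(f)\le\Bigg(1+2\prod_{i=1}^m\kappa(z_i\vec{I}-\vec{A})\,\frac{\|\rF_j(z_i)\|}{\|\rG_j(z_i)\|}\Bigg)\opt_k(f).
\]
\end{theorem}

With a single pole, of any order, the argument of Chen and Meurant finds an iteration between the peaks.

\begin{corollary}\label{cor:onepole}
Suppose in addition that $z_1=\cdots=z_m$. Let $k':=k+m+K$, and let $L\ge1$ be such that $\|\rG_{k'+L}(z_1)\|\le\frac12\|\rG_{k'}(z_1)\|$. Then
\[
\min_{k'<j\le k'+L}\err_j(f)\le\Big(1+2\,(2L)^{m/2}\,\kappa(z_1\vec{I}-\vec{A})^m\Big)\opt_k(f).
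\]
\end{corollary}

\subsection{A domination lemma}

We work under the hypotheses of Theorem~\ref{thm:main}. We write $x\lesssim y$ if $x\le R^My$ for some $M$ that depends only on \eqref{eq:ode}. Since $R\ge2$, this absorbs every constant that depends only on the equation. Put
\[
d(z):=\operatorname{dist}(z,E),\quad
\delta:=\frac1{4R},\quad
\beta:=\Big(\frac{\delta}{\delta+2R}\Big)^2,\quad
\Omega:=\{d>\delta\},\quad
\Gamma:=\{d=2\delta\}.
\]
Then $1/\beta\lesssim1$, and $d(z)\lesssim1+|z|\lesssim d(z)$ on $\Omega$. The ring $\{0<d<4\delta\}$ contains no zero of $a_r$, so \eqref{eq:ode} continues $f$ analytically to $\{d<4\delta\}$. The curve $\Gamma$ is oriented counterclockwise.

For $z\in\Omega$, let $\nu$ be the unit complex number pointing from the nearest point of $E$ to $z$. By convexity, $d(z+t\nu)=d(z)+t$ for $t\ge0$, and
\begin{equation}\label{eq:geom}
d(z)\le\operatorname{Re}\big(\bar\nu(z-\theta)\big)\le|z-\theta|\le d(z)/\sqrt\beta
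\qquad\text{for all }\theta\in E.
\end{equation}
With $d=d(z)$, it follows that
\[
\frac{|z+t\nu-\theta|^2}{|z-\theta|^2}\ge1+\frac{2\beta t}{d}+\frac{\beta t^2}{d^2}\ge\Big(1+\frac{\beta t}{d}\Big)^2\ge\Big(1+\frac td\Big)^{2\beta}.
\]
Hence every polynomial $p$ of degree $j$ with all its zeros in $E$ satisfies
\begin{equation}\label{eq:growth}
|p(z)/p(z+t\nu)|\le(1+t/d(z))^{-\beta j}.
\end{equation}

Let $X$ be the space of analytic functions on $\Omega$ for which $\|\psi\|_X:=\sup_\Omega|\psi|/d^{N-1}$ is finite. Given $p$, define the bounded linear functional
\[
\Lambda(\psi):=\frac1{2\pi\mathrm{i}}\int_\Gamma\frac{f(z)\psi(z)}{p(z)}\d z
\]
on $X$, and let $\|\Lambda\|$ be its norm. The key fact is that $N+1$ moments control all of $\Lambda$, uniformly in $p$.

\begin{lemma}\label{lem:dom}
There is an integer $j_0$ with $N<j_0\lesssim1$ for which the following holds. If $p$ is monic of degree $j\ge j_0$ with all its zeros in $E$, and $G$ is analytic on $\Omega$ with $\beta/(4d)\le|G|\le1/d$, then
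\[
\|\Lambda\|\lesssim\max_{0\le i\le N}|\Lambda(z^iG)|.
\]
\end{lemma}

\begin{proof}
Write $a:=a_r$ and $n:=\deg a$, so that $n\le N+1$. Call the zeros of $a$ outside $E$ \emph{outer zeros}. Surround them by disjoint closed disks of a common radius $\eta\le\delta$ with $1/\eta\lesssim1$, and let $\Omega'$ be $\Omega$ without the interiors of these disks. On $\Omega'$ we have $d^n\lesssim|a|\lesssim d^n$, and on the disks $1\lesssim d\lesssim1$. Each requirement below that $j$ be large has the form $j\ge j_0$ with $j_0\lesssim1$.

Fix $\psi$ with $\|\psi\|_X\le1$. We subtract from $\psi$ a combination of the functions $z^iG$, and then use \eqref{eq:ode} to trade the remainder for a function of norm $\lesssim1/j$.

\emph{Step 1: division.} The function $\psi/(aG)$ is meromorphic on $\Omega$ and is $\lesssim d^{N-n}$ on $\Omega'$. Let $\rho$ be the sum of its principal parts at the outer zeros and of the polynomial part of its Laurent series at infinity. Apply Cauchy's formula on the boundaries of the disks and on a circle $|z|=R_0\lesssim1$ that encloses the disks and $\Gamma$. This shows that the coefficients of these parts are $\lesssim1$. Thus $P:=a\rho$ is a polynomial of degree at most $N$ with coefficients $\lesssim1$.

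The difference $\phi:=\psi/(aG)-\rho$ is analytic on $\Omega$, vanishes at infinity, and is $\lesssim1$ on $\Omega'\cap\{|z|\le R_0\}$. The maximum principle, applied to $\phi$ on the disks and to $z\phi$ on $|z|\ge R_0$, gives $|\phi|\lesssim1/d$ on $\Omega$. Therefore
\begin{equation}\label{eq:division}
\psi=PG+u_0,\qquad u_0:=aG\phi,\qquad|u_0|\lesssim|a|/d^2\quad\text{on }\Omega.
\end{equation}

\emph{Step 2: integration.} If $r=0$, put $\sigma:=0$ and go to Step 3. Otherwise define, for $1\le i\le r$,
\[
u_i(z):=p(z)\int_z^\infty\frac{(w-z)^{i-1}}{(i-1)!}\,\frac{u_0(w)}{p(w)}\d w .
\]
For large $j$ the integrand is $O(w^{-2})$. So the integral does not depend on the path in $\Omega$, and $u_i$ is analytic on $\Omega$. With the operator $\D\chi:=-p\,(\chi/p)'$ we have $\D u_i=u_{i-1}$.

We integrate along the ray $w=z+t\nu$, using \eqref{eq:growth}, \eqref{eq:division} and
\[
\int_0^\infty\frac{\tau^{m-1}}{(1+\tau)^x}\d\tau=\frac{(m-1)!}{(x-1)\cdots(x-m)}\lesssim j^{-m}
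\qquad(1\le m\le r+n,\ \ x\ge\beta j-n),
\]
which holds once $\beta j\ge2(r+2n)$. Since $|a(w)|\lesssim(d+t)^n$, we obtain
\begin{equation}\label{eq:ui}
|u_i(z)|\lesssim\int_0^\infty t^{i-1}(d+t)^{n-2}(1+t/d)^{-\beta j}\d t\lesssim j^{-i}d^{\,n-2+i}
\qquad\text{on }\Omega .
\end{equation}
Now let $\zeta$ be an outer zero of multiplicity $\mu$, and let $|z-\zeta|\le1/j\le\eta$. On the ray, $|a(w)|\lesssim(t+1/j)^\mu(d+t)^{n-\mu}$, so the same calculation gives $|u_r(z)|\lesssim j^{-r-\mu}$. By Cauchy's estimates,
\[
|u_r^{(m)}(\zeta)|\lesssim j^{m-r-\mu}\le j^{-r-1}\qquad(0\le m<\mu).
\]
Let $\sigma$ be the Hermite interpolant of $u_r$ at the outer zeros, counted with multiplicity, with $\sigma=0$ if there are none. Its degree is less than $n$ and its coefficients are $\lesssim j^{-r-1}$. The zeros of $p$ lie in $E$, so $|p\,(1/p)^{(m)}|\le j(j+1)\cdots(j+m-1)\,d^{-m}$. Leibniz's rule now gives
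\begin{equation}\label{eq:sigma}
|\D^m\sigma|\lesssim j^{-1}d^{\,n-1-m}\qquad\text{on }\Omega,\quad0\le m\le r .
\end{equation}

\emph{Step 3: the differential equation.} Put $\chi:=u_r-\sigma$ and $c_l:=a_l/a$. By construction $\chi/a$ is analytic on $\Omega$. So is $v:=\chi/(ap)$, which is $O(z^{r-j})$ at infinity, and hence $\int_\Gamma a_*v\d z=0$ for large $j$. Multiply \eqref{eq:ode} by $v$ and integrate by parts on $\Gamma$. Since $(-1)^l(a_lv)^{(l)}=\D^l(c_l\chi)/p$ and $\D^r\chi=u_0-\D^r\sigma$, the result is
\begin{equation}\label{eq:xi}
\Lambda(u_0)=\Lambda(\xi),\qquad\xi:=\D^r\sigma-\sum_{l<r}\D^l(c_l\chi).
\end{equation}
The function $\xi$ is analytic on $\Omega$, and it is zero if $r=0$. Suppose that $r\ge1$. For $l<r$ we have
\[
\D^l(c_l\chi)=\sum_{m=0}^l(-1)^m\binom lm c_l^{(m)}\big(u_{r-l+m}-\D^{l-m}\sigma\big).
\]
On $\Omega'$, if $a_l\not\equiv0$, then $|c_l^{(m)}|\lesssim d^{\,\deg a_l-n-m}$. By \eqref{eq:ui} and \eqref{eq:sigma}, the last factor is $\lesssim j^{-1}d^{\,n-2+r-l+m}$. Each term is therefore
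\[
\lesssim j^{-1}d^{\,\deg a_l+r-l-2}\lesssim j^{-1}d^{\,N-1}.
\]
The same bound holds for $\D^r\sigma$, because $n-1-r\le N-1$. The maximum principle extends the resulting bound on $\xi$ to the disks, so $\|\xi\|_X\lesssim1/j$.

Combining \eqref{eq:division} and \eqref{eq:xi} and taking the supremum over $\psi$, we find
\[
\|\Lambda\|\lesssim\max_{0\le i\le N}|\Lambda(z^iG)|+\frac1j\,\|\Lambda\| .
\]
The implied constant does not depend on $j$, so for large $j$ the last term can be absorbed into the left side.
\end{proof}

\subsection{Proofs of the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that
\begin{equation}\label{eq:claim}
\err_{j+\ell}(f)\lesssim(1-\beta/4)^{\ell/2}\opt_{j-N}(f)\qquad\text{for all }j\ge j_0,\ \ell\ge0 .
\end{equation}
We may assume that $\K_{j+\ell}$ is not invariant. Define $\Lambda$ with $p=p_j$, whose zeros lie in $W(\vec{A})\subset E$. For $z\in\Omega$ write $\vec{B}:=z\vec{I}-\vec{A}$. The norm of a matrix is at most twice its numerical radius, so \eqref{eq:geom} gives
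\begin{equation}\label{eq:B}
\operatorname{Re}(\bar\nu\,\vec{y}^*\vec{B}\vec{y})\ge d\,\|\vec{y}\|^2\ \text{ for all }\vec{y},
\qquad\|\vec{B}^{-1}\|\le1/d,
\qquad\|\vec{B}\|\le2d/\sqrt\beta .
\end{equation}

We first bound the optimal error from below. Let $\vec{q}:=\vec{q}_{j+1}$ and $G(z):=\vec{q}^*\vec{B}^{-1}\vec{q}$. Then $|G|\le1/d$, and with $\vec{y}=\vec{B}^{-1}\vec{q}$,
\[
|G|=|\vec{y}^*\vec{B}\vec{y}|\ge d\,\|\vec{y}\|^2\ge d/\|\vec{B}\|^2\ge\beta/(4d).
\]
The FOM iterate lies in $\K_j$ and is orthogonal to $\vec{q}$, so by \eqref{eq:fom}
\[
\vec{q}^*\vec{B}^{-1}\vec{b}=\vec{q}^*\vec{B}^{-1}\rF_j(z)=\gamma_jG(z)/p_j(z).
\]
Cauchy's formula turns this into $\gamma_j\Lambda(z^iG)=\vec{q}^*\vec{A}^if(\vec{A})\vec{b}$. If $i\le N$ and $\vec{x}\in\K_{j-N}$, then $\vec{q}^*\vec{A}^i\vec{x}=0$. Hence $\gamma_j|\Lambda(z^iG)|\le\|\vec{A}\|^i\opt_{j-N}(f)$. Since $\|\vec{A}\|\le2R$, Lemma~\ref{lem:dom} yields
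\begin{equation}\label{eq:lower}
\gamma_j\|\Lambda\|\lesssim\opt_{j-N}(f).
\end{equation}

Next we bound the Arnoldi-FA error from above. We omit the argument $z\in\Omega$ of the residuals. Write $\rF_{j+\ell}-\rG_{j+\ell}=\vec{B}\vec{w}$ with $\vec{w}\in\K_{j+\ell}$. Since $\vec{w}\perp\rF_{j+\ell}$, \eqref{eq:B} gives $d\,\|\vec{w}\|\le\|\rG_{j+\ell}\|$, and so $\|\rF_{j+\ell}\|\le(1+2/\sqrt\beta)\|\rG_{j+\ell}\|$. It also gives, as in \cite{EES},
\[
\Big\|\vec{I}-\frac{\beta\bar\nu}{4d}\vec{B}\Big\|^2\le1-\frac\beta4 .
\]
Applying the $\ell$th power of this matrix to $\rF_j$ produces the residual of a vector in $\K_{j+\ell}$. By the optimality of GMRES, we conclude that
\[
\|\rF_{j+\ell}\|\lesssim(1-\beta/4)^{\ell/2}\,\|\rF_j\|.
\]
For any unit vector $\vec{y}$, Cauchy's formula gives
\[
\vec{y}^*\big(f(\vec{A})\vec{b}-\vec{x}_{j+\ell}\big)
=\frac1{2\pi\mathrm{i}}\int_\Gamma f(z)\,\vec{y}^*\vec{B}^{-1}\rF_{j+\ell}\d z
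=\gamma_j\Lambda(\psi),
\qquad
\psi:=\frac{p_j}{\gamma_j}\,\vec{y}^*\vec{B}^{-1}\rF_{j+\ell}.
\]
Here $|\psi|\le\|\rF_{j+\ell}\|/(d\,\|\rF_j\|)$, so $\|\psi\|_X\lesssim(1-\beta/4)^{\ell/2}$. Together with \eqref{eq:lower}, this proves \eqref{eq:claim}.

Let $C\lesssim1$, with $C\ge1$, be the constant implied in \eqref{eq:claim}. Choose an integer $K\lesssim1$ with $K\ge C$ and $K\ge j_0+(8/\beta)\log(2C)$. Taking $j=k+N$ and $\ell=0$ in \eqref{eq:claim} gives \eqref{eq:mainA}. Taking $j=k+j_0$ and any $\ell\ge sK-j_0$ gives \eqref{eq:mainB}, because $\opt_{j-N}(f)\le\opt_k(f)$ and
\[
C(1-\beta/4)^{\ell/2}\le Ce^{-\beta s(K-j_0)/8}\le2^{-s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poles}]
Put $w(z):=\prod_i(z-z_i)$. We may assume that $w(\vec{H}_j)$ is nonsingular, since otherwise the bound is infinite. Let $P$ be a polynomial of degree less than $k$ with $\|(f-P)(\vec{A})\vec{b}\|=\opt_k(f)$, and let $F:=w\,(f-P)=g-wP$. Then
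\[
\opt_{k+m}(g)\le\|F(\vec{A})\vec{b}\|\le\|w(\vec{A})\|\opt_k(f).
\]
At iteration $j$ the method is exact for $wP$, so $\err_j(F)=\err_j(g)\le\opt_{k+m}(g)$ by \eqref{eq:mainB}. It follows that $\|\vec{b}\|\,\|F(\vec{H}_j)\vec{e}_1\|\le2\|w(\vec{A})\|\opt_k(f)$. Since $(f-P)(\vec{H}_j)=w(\vec{H}_j)^{-1}F(\vec{H}_j)$,
\[
\err_j(f)=\err_j(f-P)\le\big(1+2\,\|w(\vec{A})\|\,\|w(\vec{H}_j)^{-1}\|\big)\opt_k(f).
\]

It remains to show, for $z=z_i$ and $\vec{B}=z\vec{I}-\vec{A}$, that
\begin{equation}\label{eq:Hinv}
\|(z\vec{I}-\vec{H}_j)^{-1}\|\le\|\vec{B}^{-1}\|/\omega,\qquad\omega:=\|\rG_j\|/\|\rF_j\| .
\end{equation}
The vector $\rG_j\in\K_{j+1}$ is orthogonal to $\vec{B}\K_j$, and in particular to $\rF_j-\rG_j$. As $\rF_j$ is a multiple of $\vec{q}_{j+1}$, this gives $|\vec{q}_{j+1}^*\rG_j|=\omega\|\rG_j\|$. For $\vec{y}\in\mathbb{C}^j$ write $\vec{B}\vec{Q}_j\vec{y}=\vec{Q}_j\vec{u}+c\,\vec{q}_{j+1}$, where $\vec{u}=(z\vec{I}-\vec{H}_j)\vec{y}$. Orthogonality to $\rG_j$ implies $|c|\,\omega\le\|\vec{u}\|\sqrt{1-\omega^2}$. Hence $\|\vec{B}\vec{Q}_j\vec{y}\|\le\|\vec{u}\|/\omega$, which proves \eqref{eq:Hinv}.
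\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onepole}]
If $\K_{k'+L}$ is invariant, the left side is zero. Otherwise \eqref{eq:fom} at $z=z_1$ gives
\[
\sum_{j=k'+1}^{k'+L}\frac1{\|\rF_j\|^2}=\frac1{\|\rG_{k'+L}\|^2}-\frac1{\|\rG_{k'}\|^2}\ge\frac3{4\,\|\rG_{k'+L}\|^2}.
\]
Some $j$ in this range therefore has $\|\rF_j\|\le\sqrt{2L}\,\|\rG_{k'+L}\|\le\sqrt{2L}\,\|\rG_j\|$. Apply Theorem~\ref{thm:poles} at this $j$.
\end{proof}

\subsection{Sharpness}

Neither the delay nor the restrictions on $f$ and its poles can simply be dropped.

\begin{theorem}\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(i)] For $f=\cos$, which has $N=1$, there are arbitrarily large $k$ and symmetric $\vec{A}$ with $\|\vec{A}\|\le1$ such that, for some $\vec{b}$, $\opt_k(f)=0<\err_k(f)$.
\item[(ii)] For $f=\exp$ and every $R\ge2\pi$, there are a skew-Hermitian $\vec{A}$ with $\|\vec{A}\|\le R$ and a $\vec{b}$ such that $\opt_1(f)=0<\err_j(f)$ for all $1\le j<R/\pi-1$.
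\item[(iii)] There is an entire function $f$ with the following property. For every $i\ge2$ there are a symmetric $\vec{A}$ with $\|\vec{A}\|\le1$ and a $\vec{b}$ such that $\opt_{(i-1)!+1}(f)=0<\err_j(f)$ for all $1\le j<i!$.
\item[(iv)] Let $f(z)=1/(z^2-4)$. In every dimension $n$ there are $\vec{A}$ and a unit vector $\vec{b}$ with $\|\vec{A}^i\|\le25$ for all $i\ge0$, such that $\opt_k(f)\le25\cdot2^{-k}$ for all $k$ and $\err_j(f)=\infty$ for all $1\le j<n$.
\item[(v)] Let $f(z)=1/z+1/(z-13)$ and $n>2\ell\ge2$. In dimension $n$ there are $\vec{A}$ and a unit vector $\vec{b}$ with $\|\vec{A}\|\le12$ and $\|\vec{A}^{-1}\|\le2$, such that $\opt_{2\ell}(f)\le2\cdot10^{-\ell}$ and $\err_j(f)\ge3^{-\ell}/14-10^{-\ell}$ for all $1\le j<n$.
\end{enumerate}
\end{theorem}

In (iv) we have $\|(\vec{A}/2)^6\|<1/2$, so for each of the two poles GMRES halves its residual in any six iterations. Thus Corollary~\ref{cor:onepole} does not extend to two poles. In (v) only one pole lies in $E=\{|z|\le12\}$, so the hypothesis on GMRES cannot be removed from the corollary either.

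\begin{proof}
Parts (i)--(iii) rest on one observation. Let $f$ be entire and not a polynomial. Let $P\ne0$ be a polynomial of degree less than $n$, and suppose that $f-P$ has real zeros $\lambda_1<\cdots<\lambda_n$. Take $\vec{A}=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$ and $\vec{b}$ with positive entries. Then $f(\vec{A})\vec{b}=P(\vec{A})\vec{b}$, so $\opt_{\deg P+1}(f)=0$. We claim that for almost every such $\vec{b}$, $\err_j(f)>0$ for all $1\le j<n$.

For $j\le\deg P$ this holds because $P(\vec{A})\vec{b}\notin\K_j$. For larger $j$, $\err_j(f)=\|\vec{b}\|\,\|(f-P)(\vec{H}_j)\vec{e}_1\|$. The matrix $\vec{H}_j$ is unreduced, symmetric and tridiagonal, so $\vec{e}_1$ is orthogonal to none of its eigenvectors. The error can therefore vanish only if the largest eigenvalue of $\vec{H}_j$ is one of the finitely many zeros of $f-P$ in $[\lambda_1,\lambda_n]$. This eigenvalue is a real-analytic function of $\vec{b}$. It is not constant, since it tends to $\lambda_j$ when $\vec{b}$ concentrates on the first $j$ coordinates, and to $\lambda_n$ when $\vec{b}$ concentrates on the last $j$. The claim follows.

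For (i), let $n=k+1$ be even and let $P$ interpolate $\cos$ at $n$ points of $[-1,1]$ placed symmetrically about zero. Then $P$ is even, so $\deg P\le k-1$. For (ii), use $e^{\mathrm{i}z}$, $P=1$ and the points of $2\pi\mathbb{Z}\cap[-R,R]$, and then multiply $\vec{A}$ by $\mathrm{i}$. For (iii), let $f=\sum_{l\ge1}3^{-(l!)^2}T_{l!}$, where $T_m$ is the Chebyshev polynomial of degree $m$, and let $P$ be the sum over $l<i$. The function $f-P$ alternates in sign at the $i!+1$ extreme points of $T_{i!}$ on $[-1,1]$, so it has at least $i!$ zeros there.

For (iv), put $P_0:=1$ and
\[
P_j:=z^{j-1}(z-2)\quad(j\text{ odd}),\qquad P_j:=z^{j-2}(z+2)(z-1)\quad(j\ge2\text{ even}).
\]
Let $\vec{V}$ be the unit upper triangular matrix whose columns hold the coefficients of $P_0,\ldots,P_{n-1}$. We have $z^j=P_j-P_{j-1}$ for even $j\ge2$, and $z^j=P_j+2z^{j-1}$ for odd $j$. So $\vec{V}$ and $\vec{V}^{-1}$ each have at most three nonzero diagonals and norm at most $5$. Take $\vec{A}=\vec{V}^{-1}\vec{S}\vec{V}$, with $\vec{S}$ the lower shift matrix, and $\vec{b}=\vec{e}_1$. Then $\|\vec{A}^i\|\le25$, and truncating the Taylor series of $f$ gives the bound on $\opt_k(f)$. Moreover $P_j(\vec{A})\vec{b}=\vec{e}_{j+1}$ for $j<n$, so $p_j=P_j$. Hence $\vec{H}_j$ has the eigenvalue $2$ for odd $j$ and $-2$ for even $j$.

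For (v), take $\vec{b}=\vec{e}_1$ and
\[
\vec{A}=\begin{bmatrix}10\vec{I}+\vec{S}&\vec{0}\\ \vec{e}_1\vec{e}_\ell^*&\vec{C}\end{bmatrix},
\]
where $\vec{S}$ is the lower shift of order $\ell$ and $\vec{C}$ is the cyclic lower shift of order $n-\ell$. The norm bounds follow from the block form. Here $\K_j=\operatorname{span}\{\vec{e}_1,\ldots,\vec{e}_j\}$, and $\vec{H}_j$ is singular for $\ell<j<n$. For $j\le\ell$ we have $\err_j(f)\ge\opt_\ell(f)$. The second block of $(\vec{A}-z\vec{I})^{-1}\vec{b}$ is $(z-10)^{-\ell}(\vec{C}-z\vec{I})^{-1}\vec{e}_1$. For $z=0$ it has norm $10^{-\ell}$. For $z=13$ it has norm at least $3^{-\ell}/14$, and by the Neumann series its entries after the first $\ell$ have norm at most $39^{-\ell}$. Both bounds follow.
\end{proof}

\section{Discussion}

\subsection{Past work}

The standard bounds for Arnoldi-FA use uniform approximation on sets containing $W(\vec{A})$ \cite{HL97,BR09}. They can exceed $\opt_k(f)$ by an arbitrary factor, since they do not see clusters, outliers, or the vector $\vec{b}$. The representation of the error as an integral of FOM errors is also standard \cite{HL97,CGMM22}.

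For Hermitian $\vec{A}$, comparisons with the best Krylov approximation are known in three cases. The exponential is treated in a weaker form in \cite{DGK98}. Rational functions with real poles outside the spectral interval are treated in \cite{Amsel}, with a delay equal to our $N$. For Stieltjes and related functions of positive definite matrices, Schweitzer \cite{Schweitzer} proved near-optimality at every iteration, and Chen and Persson \cite{CP26} found the best constant. Theorem~\ref{thm:main} does not contain these results, which have explicit constants and no threshold of size $K$, and not every Stieltjes function is holonomic. What it adds is that neither symmetry nor a positive integral representation is needed. For rational functions of non-Hermitian matrices, a different algorithm attains the optimum in a weighted norm \cite{CGW}.

For $p=z^j$, the numbers $\Lambda(z^i)$ are Taylor coefficients of $f$. Lemma~\ref{lem:dom} then reflects the classical linear recurrence for these coefficients \cite{Stanley}, and is a form of the \emph{Taylor domination} studied by Batenkov and Yomdin \cite{BY}. The new step is uniformity over all polynomials $p$ with zeros in a convex set. The integration in Step 2 takes the place of the recurrence.

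Clearing the denominator, as in Theorem~\ref{thm:poles}, is in the spirit of \cite{Amsel}, and the pigeonhole argument in Corollary~\ref{cor:onepole} is that of \cite{CM}. Parts (iv) and (v) of Theorem~\ref{thm:sharp} are uniformly conditioned instances of the fact that Ritz values can be prescribed \cite{DTM12}. Part (iv) resembles Buslaev's example of Pad\'e approximants with spurious poles at every order \cite{Buslaev}.

\subsection{Error estimates}

A common heuristic estimates the error from the difference of two iterates. Under the hypotheses of Theorem~\ref{thm:main}, $\err_{k+K}(f)\le\frac12\err_k(f)$ for every $k$. The triangle inequality then makes the heuristic a two-sided bound:
\[
\tfrac23\,\|\vec{x}_{k+K}-\vec{x}_k\|\le\err_k(f)\le2\,\|\vec{x}_{k+K}-\vec{x}_k\| .
\]
The best approximation from $\K_k$ can also be nearly attained without knowing $f(\vec{A})\vec{b}$. By \eqref{eq:mainB} and the Pythagorean theorem,
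\[
\|f(\vec{A})\vec{b}-\vec{Q}_k\vec{Q}_k^*\vec{x}_{k+sK}\|\le\sqrt{1+4^{-s}}\cdot\opt_k(f).
\]

\subsection{The exponential and meromorphic functions}

For the exponential, the proof gives a threshold of the right order.

\begin{corollary}
There is an absolute constant $C$ such that $\err_k(\exp)\le C\opt_k(\exp)$ for every $\vec{A}$, every $\vec{b}$ and every $k\ge C(1+\|\vec{A}\|)$.
\end{corollary}

\begin{proof}
Let $\tau:=1+\|\vec{A}\|$. Run the proof of Theorem~\ref{thm:main} for $\vec{A}/\tau$ and $f(z)=e^{\tau z}$, with $E$ the closed unit disk and $R=2$. The equation is $f'-\tau f=0$, so $a=1$ and $N=0$. The parameter $\tau$ enters only in Step 3 of Lemma~\ref{lem:dom}, where $\sigma=0$ and $\xi=\tau u_1$. Thus $\|\xi\|_X=O(\tau/j)$, we may take $j_0=O(\tau)$, and all other constants are absolute.
\end{proof}

By Theorem~\ref{thm:sharp}(ii), the threshold cannot grow more slowly than linearly in $\|\vec{A}\|$.

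Functions such as $\tan z$ and the Fermi--Dirac function $1/(1+e^z)$ are not holonomic, but they can be treated by perturbation.

\begin{corollary}
Let $f$ be meromorphic in $\mathbb{C}$, with at least one pole and with no pole in the compact convex set $E$. Then \eqref{eq:mainA} and \eqref{eq:mainB} hold for every $\vec{A}$ with $W(\vec{A})\subset E$ and every $\vec{b}$, with integers $N$ and $K$ that depend only on $f$ and $E$.
\end{corollary}

\begin{proof}
It suffices to prove the conclusion of Lemma~\ref{lem:dom}, with constants depending on $f$ and $E$. Choose $R\ge2$ with $E\subset\{|z|\le R\}$ and all poles at distance at least $1/R$ from $E$. Fix a pole $\zeta$, and a radius $R_1>|\zeta|+2R$ such that no pole has modulus $R_1$. Write $f=f_1+f_2$, where $f_1=a_*/a$, in lowest terms, is the sum of the principal parts in $|z|<R_1$. Let $\Lambda_1$ and $\Lambda_2$ be the corresponding functionals. Lemma~\ref{lem:dom} applies to $\Lambda_1$ with $r=0$ and $N=\deg a-1$.

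Moving the contour to $|z|=R_1$ gives $\|\Lambda_2\|=O((R_1-R)^{-j})$. Fix $\theta\in E$ and let $\psi:=a/((z-\zeta)(z-\theta))\in X$. For large $j$, the residue theorem in the exterior of $\Gamma$ gives
\[
|\Lambda_1(\psi)|=\frac{|a_*(\zeta)|}{|\zeta-\theta|\,|p(\zeta)|}\ge c\,(|\zeta|+R)^{-j}
\]
with $c>0$ independent of $p$. Hence $\|\Lambda_2\|/\|\Lambda_1\|\to0$ as $j\to\infty$, uniformly in $p$. The norms $\|z^iG\|_X$, $0\le i\le N$, are uniformly bounded. So for large $j$ the conclusion of the lemma passes from $\Lambda_1$ to $\Lambda_1+\Lambda_2$.
\end{proof}

\section{Conclusion}

For a holonomic function that is analytic on a fixed compact convex set containing the numerical range, Arnoldi-FA stays within a bounded number of iterations of the best Krylov approximation. One pole in that set is compatible with overall near-optimality when GMRES makes progress there, while two poles need not be. Our results say nothing about branch points inside the numerical range, and the best dependence of $K$ on the distance to a branch point outside it remains open.

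\end{document}
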